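\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}

\title{MAXIMUM-NORM QUANTIZATION OF PROBABILITY DISTRIBUTIONS BY DUAL LATTICES AND CHIP-FIRING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-rate quantization of distributions on $m$ letters under the worst-case $L_\infty$ distance. At high rate $R$, the distance is described by a coefficient $\rho$ through the expression $\frac12(\rho/(m-1)!)^{1/(m-1)}2^{-R/(m-1)}$. Reznik's type lattice has $\rho=(2-2/m)^{m-1}$, and the best standard constructions have $\rho$ of order $m$. We prove that the least coefficient among lattice quantizers that encode by the nearest point, in any inner product, is exactly $m(1-1/m)^{m-1}\sim m/e$. Our main result passes this limit when reconstruction points are not required to be distributions. For all sufficiently large $m$, we construct an explicit quantizer of this kind with $\rho=O(m\log\log m/\log m)$. This lowers the high-rate upper bound on Kolmogorov's $\varepsilon$-entropy of the simplex by a number of bits that tends to infinity with $m$.
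\end{abstract}

\section{INTRODUCTION}

Finite descriptions of probability distributions are needed in two-part universal codes and in histogram-based image descriptors. Reznik~\cite{Reznik} treated their design as a covering problem for the simplex. He analyzed the \emph{type lattice}, which consists of the distributions with a common denominator $n$. For $m$ letters and rate $R\to\infty$, the $L_\infty$ part of his main theorem gives the worst-case distance
\begin{equation}\label{eq:type}
d(R)\sim 2^{-\frac{R}{m-1}}\,\frac{1-\frac1m}{\sqrt[m-1]{(m-1)!}}\,.
\end{equation}
He also proposed using the dual lattice $A_{m-1}^*$, for which linear-time nearest-point algorithms are available~\cite{MCSQ,Reznik26}.

Much of the later work concerns other losses. It includes the optimal choice of a type~\cite{BG}, companders for large alphabets~\cite{ATP}, and the divergence and stability of biased types~\cite{LGF}. Covering theory has also advanced. Rogers' bound $O(k\log k)$ on the covering density of a $k$-dimensional convex body~\cite{Rogers} has been extended to lattices and shown to be sharp in order for general bodies~\cite{OAI1,OAI2}; see also~\cite{LiLiu}.

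For the maximum norm on the simplex, these general theorems give less than elementary constructions do. Coordinatewise rounding and the dual lattice both replace the numerator in \eqref{eq:type} by $\frac12\rho^{1/(m-1)}$ with $\rho$ of order $m$. They are the best constructions that we know of. Volume alone forces only $\rho$ of order $\sqrt m$.

We ask whether the order $m$ is necessary, and prove two results.
\begin{itemize}
\item It is necessary for lattice quantizers that encode by the nearest point in some inner product. For every $m\ge3$, the optimum in this class is $\rho=m(1-1/m)^{m-1}$. It is attained with reconstruction points in the simplex, and only by the dual lattice (Theorem~\ref{th:dual}).
\item It is not necessary when reconstruction points may lie outside the simplex. For all sufficiently large $m$, an explicit quantizer has $\rho=O(m\log\log m/\log m)$ (Theorem~\ref{th:main}).
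\end{itemize}
We do not obtain the second bound under the normalization constraint imposed in~\cite{Reznik}. The $L_1$ and $L_2$ distances are not treated here.

Section~2 fixes the setting. Section~3 collects the known bounds and solves the nearest-point problem. Section~4 constructs and analyzes the new quantizer. Section~5 compares the schemes, and Section~6 lists what remains open.

\section{DESCRIPTION OF THE PROBLEM}

Let $m\ge3$, and put
\[
\Omega_m=\Bigl\{p\in\mathbb R^m: p_i\ge0,\ \sum_i p_i=1\Bigr\},\qquad
H=\Bigl\{x\in\mathbb R^m:\sum_i x_i=0\Bigr\}.
\]
On $H$ and its translates, $\vol$ denotes Lebesgue measure in the first $m-1$ coordinates. Thus $\vol\Omega_m=1/(m-1)!$. We write $\mathbf e_i$ for the unit vectors, $\one$ for the all-ones vector, and $J$ for an all-ones square matrix. For $u\in\mathbb R^m$, let $\bar u=\frac1m\sum_i u_i$ and $u^\perp=u-\bar u\one$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm.

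A \emph{quantizer} of rate $R$ is a partition of $\Omega_m$ into at most $2^R$ cells, each with a reconstruction point $q\in\mathbb R^m$. Its \emph{distance} is $\sup_p\|p-q(p)\|_\infty$. It is \emph{normalized} if all reconstruction points lie in $\Omega_m$.

A set of $L_\infty$-diameter $2\varepsilon$ fits in a cube of radius $\varepsilon$. Hence, without normalization, the least rate that achieves distance $\varepsilon$ is Kolmogorov's $\varepsilon$-entropy $\mathcal H_\varepsilon(\Omega_m)$~\cite{KT}. This is the binary logarithm of the least number of sets of diameter at most $2\varepsilon$ that cover $\Omega_m$.

A \emph{scheme} supplies a quantizer, of distance $d(R)$, for every large $R$. With $m$ fixed, we define its \emph{coefficient} by
\begin{equation}\label{eq:rho}
\rho=\limsup_{R\to\infty}\,(m-1)!\;2^R\,\bigl(2d(R)\bigr)^{m-1}.
\end{equation}
Halving $\rho$ saves one bit per distribution at high rate. By \eqref{eq:type}, the type lattice has $\rho=(2-2/m)^{m-1}$.

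Suppose that for every large integer $n$ we have a quantizer with distance at most $a/(2n)$ and at most $(c+o(1))n^{m-1}/(m-1)!$ cells. Choosing the largest $n$ that the rate allows gives a scheme with
\begin{equation}\label{eq:convert}
\rho\le c\,a^{m-1}.
\end{equation}

\section{ACHIEVABLE PERFORMANCE LIMITS}

\subsection{Known bounds}

Among the sections of a unit cube parallel to $H$, the central one is the largest. Its volume $\nu_m$ is the density at zero of a sum of $m$ independent uniform variables on $[-\frac12,\frac12]$. Comparing volumes and applying the local limit theorem, we see that every scheme has
\begin{equation}\label{eq:volume}
\rho\ge1/\nu_m\sim\sqrt{\pi m/6}\,.
\end{equation}
The general covering theorems~\cite{Rogers,OAI1}, applied to this section, give $\rho=O(m^{3/2}\log m)$.

Coordinatewise rounding does better. The cubes $\prod_i[k_i/n,(k_i+1)/n]$ with integers $k_i\ge0$ and $n-m<\sum_i k_i<n$ cover $\Omega_m$. Their centers give an unnormalized scheme with $\rho\le m-1$.

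\subsection{Nearest-point lattice quantizers}

Fix a full-rank lattice $L\subset H$ and any inner product on $H$, and let $P$ be the corresponding Voronoi cell. A \emph{nearest-point lattice scheme} uses a translate of the tiling $s(L+P)$, where $s\to0$ as $R\to\infty$. Each tile contained in $\Omega_m$ is a separate cell, with ties broken arbitrarily. The rest of $\Omega_m$ may be partitioned in any way, and the reconstruction points are unrestricted.

The performance of such schemes is governed by the following inequality. We use the realization
\[
A^*_{m-1}=\{z^\perp:z\in\mathbb Z^m\}.
\]
A related extremal property, for mean width in three dimensions, is due to L\'angi~\cite{Langi}.

\begin{proposition}\label{pr:width}
Let $w_i=\max_{x\in P}x_i-\min_{x\in P}x_i$. Then
\begin{equation}\label{eq:width}
\vol P\le\frac1m\Bigl(\frac{w_1+\dots+w_m}{m-1}\Bigr)^{m-1}.
\end{equation}
If equality holds, then $L$ is a multiple of $A^*_{m-1}$ and the inner product is a multiple of the standard one.
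\end{proposition}

\begin{proof}
Put $k=m-1$. In this proof, $(\cdot,\cdot)$ is the chosen inner product, and matrices and determinants refer to an orthonormal basis for it. Let $\Delta$ be the determinant of $L$.

Define $a_i\in H$ by $(a_i,x)=x_i$ for all $x\in H$. Since $\sum_i a_i=0$, any $k$ of the $a_i$ have the same absolute determinant $\beta>0$. This is the Jacobian of $x\mapsto(x_1,\dots,x_k)$, so $\vol P=\beta\Delta$.

The cell $P$ is symmetric and is defined by the inequalities $(v,x)\le(v,v)/2$, where $v\in L$ ranges over its facet vectors. Apply linear programming duality to $\max_Px_i=w_i/2$. We obtain weights $\mu_{iv}\ge0$ with
\[
a_i=\sum_v\mu_{iv}v,\qquad \sum_v\mu_{iv}(v,v)=w_i .
\]
The matrix $T=\sum_{i,v}\mu_{iv}vv^{\mathsf T}$ is positive semidefinite and has trace $\sum_iw_i$.

The determinant of $k$ lattice vectors is an integer multiple of $\Delta$. Its square is therefore at least $\Delta$ times its absolute value. Together with multilinearity, this gives, for every tuple $(i_1,\dots,i_k)$,
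\begin{equation}\label{eq:tuple}
\sum_{v_1,\dots,v_k}\mu_{i_1v_1}\cdots\mu_{i_kv_k}\det(v_1,\dots,v_k)^2
\ \ge\ \Delta\,|\det(a_{i_1},\dots,a_{i_k})| .
\end{equation}
Sum over all tuples and divide by $k!$. By the Cauchy--Binet formula, the result is
\[
\det T\ge m\beta\Delta=m\vol P .
\]
The arithmetic--geometric mean inequality $\det T\le(\tr T/k)^k$ now proves \eqref{eq:width}.

Suppose that equality holds. Then $T$ is a positive multiple of the identity, and \eqref{eq:tuple} is an equality for every tuple. The vectors carrying positive weight span $H$. If one index $i$ gave positive weight to two independent vectors, we could extend them to a basis of vectors with positive weight. Then \eqref{eq:tuple} would be strict for a tuple in which $i$ is repeated. Also, $\mu_{i,v}$ and $\mu_{i,-v}$ cannot both be positive, by complementary slackness. Hence each $i$ uses a single vector, and $a_i=\mu_iv_i$.

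Equality in \eqref{eq:tuple} now says that any $k$ of the $v_i$ form a basis of $L$. Since $\sum_i\mu_iv_i=0$, all ratios $\mu_i/\mu_j$ are integers, and so the $\mu_i$ are equal. Thus $\sum_i a_ia_i^{\mathsf T}$ is scalar, which means that $(x,x)$ is proportional to $\sum_i x_i^2$. It follows that the $v_i$ are a common multiple of the vectors $\mathbf e_i^\perp$, which generate $A^*_{m-1}$.
\end{proof}

We can now solve the problem in this class. The achievability part below is a routine consequence of the classical shape of the Voronoi cell of $A^*_{m-1}$~\cite[Chapter~21]{SPLAG}. The new part is the converse.

\begin{theorem}\label{th:dual}
For $m\ge3$, every nearest-point lattice scheme has
\[
\rho\ge\gamma_m:=m\bigl(1-\tfrac1m\bigr)^{m-1}.
\]
Equality requires, up to scaling, the lattice $A^*_{m-1}$ and the standard inner product. It is attained by a normalized scheme, for which
\[
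d(R)\sim2^{-\frac R{m-1}}\,\frac{\frac12\bigl(1-\frac1m\bigr)\sqrt[m-1]{m}}{\sqrt[m-1]{(m-1)!}}\qquad(R\to\infty).
\]
\end{theorem}

\begin{proof}
At scale $s$, the simplex contains $(1-o(1))/((m-1)!\,s^{m-1}\vol P)$ tiles, and $2d(R)\ge s\max_iw_i$. Even the lower limit in \eqref{eq:rho} is therefore at least $(\max_iw_i)^{m-1}/\vol P$. Proposition~\ref{pr:width} gives the bound and the condition for equality.

The lattice $A^*_{m-1}$ contains $\mathbb Z^m\cap H$ with index $m$, so its cell has volume $1/m$. Comparison with the lattice vectors $\pm\mathbf e_i^\perp$ shows that $|x_i|\le\frac12(1-\frac1m)$ on its Euclidean Voronoi cell. Map $p$ to the nearest point of $\mathbf e_1+\frac1nA^*_{m-1}$ whenever that point lies in $\Omega_m$. This uses $(m+o(1))n^{m-1}/(m-1)!$ points, and the error is at most $(1-\frac1m)/(2n)$.

In the remaining case, some $p_i$ is less than $1/(2n)$, and we use the nearest type with denominator $2n$. Its error is also at most $(1-\frac1m)/(2n)$, by~\cite[Proposition~2]{Reznik}. Each type used has a coordinate less than $1/n$, so there are only $O_m(n^{m-2})$ of them. Now \eqref{eq:convert} gives $\rho\le\gamma_m$.
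\end{proof}

For $m=3$ we have $\gamma_3=4/3=1/\nu_3$, so this scheme is optimal among all schemes. In particular, the value $\rho=\sqrt m$ implied by~\cite[Proposition~1]{Reznik} is not the exact optimum. That calculation uses the covering constant of a cube, whereas the $L_\infty$ ball in $H$ is a section of a cube.

\section{CHIP-FIRING ALGORITHM FOR CODING OF DISTRIBUTIONS}

\subsection{Algorithm design}

We look for a lattice $M\mathbb Z^m\subset\mathbb R^m$ to which every vector can be rounded with coordinate errors at most $\frac12$ and with a small \emph{sum} of errors. Only the lattice points in a thin layer around the simplex are then needed.

The diagonally compressed grid $M_0=I-(1-\frac1g)J/m$, whose sphere coverings were studied in~\cite{EK}, allows a layer of thickness $O(m/g)$. However, $\det M_0=1/g$, and the gain cancels. We replace $J/m$ by a nonnegative matrix that is close to it in operator norm but has no short directed cycles. Closeness keeps the layer thin, and the absence of short cycles keeps the determinant of order one.

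The rounding procedure is chip-firing on an M-matrix; see~\cite{GK} for this process and its connection with energy minimization. The matrix is built from the de Bruijn graph, the small-bias sets of~\cite{AGHP}, and Erd\H os's device of deleting short cycles~\cite{Erdos}.\footnote{We also recall long directed cycles being used to keep a determinant near one in recent cube-packing constructions for Erd\H os's distinct subset sums problem. We cannot supply a reference, and use no result from that work.} All properties that we need are proved below.

\subsubsection{The lattice}

Throughout Section~4, $m$ exceeds a sufficiently large absolute constant. Put $h=\lfloor\frac13\log_2m\rfloor$ and $N=2^h$. Let $f$ be the power of two with $h^3\le f<2h^3$, and set
\begin{equation}\label{eq:g}
D=2f^2,\qquad g=\Bigl\lfloor\frac{h}{2\log_2D}\Bigr\rfloor\sim\frac{\log_2m}{36\log_2\log_2m},\qquad \alpha=1-\frac1g .
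\end{equation}
In particular, $2\le g\le h$, $m\ge64g$, and $D^g\le\sqrt N$.

On $\mathbb F_2^h$, let $S(\xi_1,\dots,\xi_h)=(0,\xi_1,\dots,\xi_{h-1})$. For $\theta,\eta\in\mathbb F_f$, define
\[
s(\theta,\eta)=\bigl(\operatorname{Tr}(\eta),\operatorname{Tr}(\theta\eta),\dots,\operatorname{Tr}(\theta^{h-1}\eta)\bigr),
\]
where $\operatorname{Tr}:\mathbb F_f\to\mathbb F_2$ is the field trace. Let $W$ be the transition matrix of the random step
\begin{equation}\label{eq:step}
\xi\longmapsto S\xi+(\tau,0,\dots,0)+s(\theta,\eta),
\end{equation}
where the label $(\tau,\theta,\eta)$ is uniform among the $D$ elements of $\mathbb F_2\times\mathbb F_f^2$.

Let $X$ be the set of vertices $\xi$ with $(W^k)_{\xi\xi}>0$ for some $1\le k\le g$. We show below that $|X|\le2\sqrt N$. Put $b=\lceil m/(N-|X|)\rceil$, and choose a map
\[
\pi:\{1,\dots,m\}\to\mathbb F_2^h\setminus X
\]
that takes each value at most $b$ times. Finally, define the $m\times m$ matrices
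\[
A_{ij}=W_{\pi(i)\pi(j)}/b,\qquad M=I-\alpha A,\qquad K=A-J/m .
\]

\subsubsection{Quantization}

\begin{algorithm}\label{alg}
Given $p\in\Omega_m$ and an integer $n\ge1$, put $x=np$.
\begin{enumerate}
\item Compute $y=M^{-1}x$.
\item Find $z\in\mathbb Z^m$ minimizing $\|(y-z)^\perp\|$. Add an integer multiple of $\one$ to $z$ so that $|\bar y-\bar z|\le\frac12$.
\item While $(x-Mz)_i>\frac12$ for some $i$, increase that $z_i$ by one.
\item While $(x-Mz)_i<-\frac12$ for some $i$, decrease that $z_i$ by one.
\item Return $z$. The reconstruction point is $q=Mz/n$.
\end{enumerate}
\end{algorithm}

Step~2 is a nearest-point search in $A^*_{m-1}$. In Steps~3 and~4, eligible indices may be chosen in any order.

\subsubsection{Encoding}

Put $w=1.001\,m/g$ and
\[
Z_n=\Bigl\{z\in\mathbb Z^m:\ (Mz)_i\ge-\tfrac12\ \text{for all }i,\quad \Bigl|\sum_i(Mz)_i-n\Bigr|\le w\Bigr\}.
\]
We will show that the output always belongs to $Z_n$. The encoder transmits its position in a fixed ordering of this set.

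\subsection{Analysis}

We begin with the matrix.

\begin{proposition}\label{pr:matrix}
The matrix $A$ is nonnegative, has zero diagonal, and has row sums at most one. Moreover,
\[
\lambda:=\|K\|\le10^{-4}g^{-3/2},\qquad \det M\ge e^{-1/e}.
\]
\end{proposition}

\begin{proof}
\emph{Closed walks.} A sequence of $k\ge1$ labels in \eqref{eq:step} defines an affine map $\xi\mapsto S^k\xi+c$. Since $S$ is nilpotent, this map has exactly one fixed point. Averaging over the $D^k$ sequences gives $\tr W^k=1$. It also shows that at most $D^k$ vertices have $(W^k)_{\xi\xi}>0$. Hence
\[
|X|\le D+\dots+D^g\le2\sqrt N .
\]

\emph{Mixing.} Write $W=BC$, where $B$ describes the step $\xi\mapsto S\xi+(\tau,0,\dots,0)$ and $C$ describes the addition of $s(\theta,\eta)$. The matrix $B$ is doubly stochastic, so $\|B\|\le1$ and $BJ=J$. The characters of $\mathbb F_2^h$ form an orthogonal eigenbasis of $C$. The eigenvalue indexed by $\chi\ne0$ is
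\[
\mathbf E_{\theta,\eta}\,(-1)^{\operatorname{Tr}(\eta\sum_j\chi_j\theta^{j-1})}
=\Pr_\theta\Bigl[\sum_j\chi_j\theta^{j-1}=0\Bigr]\le\frac{h-1}{f}\le h^{-2}.
\]
Therefore $\|W-J/N\|=\|B(C-J/N)\|\le h^{-2}$.

\emph{Passing to $A$.} The matrix $A$ is a principal submatrix of the stochastic matrix $\widehat W=W\otimes(J/b)$, of order $Nb$. We have $\tr\widehat W^k=1$ and $\|\widehat W-J/(Nb)\|\le h^{-2}$. Taking a principal submatrix does not increase the operator norm. Since $0\le Nb-m\le|X|b+N$ and $b\ge m/N\ge N^2$, it follows that
\[
\|K\|\le h^{-2}+1-\frac m{Nb}\le h^{-2}+\frac{|X|}N+\frac1b\le h^{-2}+3\cdot2^{-h/2}.
\]
As $g\le h$, this is at most $10^{-4}g^{-3/2}$ for large $m$.

By nonnegativity, $(A^k)_{ii}$ is at most the corresponding entry of $\widehat W^k$, which is $(W^k)_{\pi(i)\pi(i)}/b$. Thus $0\le\tr A^k\le1$ for all $k\ge1$. Because $\pi$ avoids $X$, we also have $\tr A^k=0$ for $1\le k\le g$. In particular, the diagonal of $A$ vanishes. The spectral radius of $\alpha A$ is at most $\alpha<1$, so
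\[
-\ln\det M=\sum_{k\ge1}\frac{\alpha^k\tr A^k}{k}\le\frac1g\sum_{k>g}\alpha^k=\alpha^{g+1}\le\frac1e .\qedhere
\]
\end{proof}

The main step is to control the sum of the errors. Since $M$ need not be symmetric, we cannot treat the moves as descent steps for its quadratic form. We show that they increase the quadratic form of $M_0$ by only a small total amount.

\begin{proposition}\label{pr:round}
For every $x\in\mathbb R^m$, Steps~3 and~4 of Algorithm~\ref{alg} stop after at most $7m/2$ moves in total. The output satisfies
\[
\|x-Mz\|_\infty\le\tfrac12,\qquad \Bigl|\sum_i(x-Mz)_i\Bigr|\le w .
\]
\end{proposition}

\begin{proof}
Put $u=y-z$, so that $x-Mz=Mu$. Let $u_0$ be its value after Step~2, and let $u_t$ be its value after $t$ moves; in this proof, subscripts on $u$ count moves. Step~2 ensures that
\begin{equation}\label{eq:start}
|\bar u_0|\le\tfrac12,\qquad \|u_0^\perp\|\le\|u_t^\perp\|\ \text{ for all }t,\qquad \|u_0^\perp\|^2\le m/4 .
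\end{equation}
The last inequality follows by comparison with coordinatewise rounding of $y$. Define
\[
E(u)=\langle u,M_0u\rangle=\|u\|^2-\alpha m\bar u^2=\|u^\perp\|^2+\frac mg\,\bar u^2 ,
\]
where $M_0=I-\alpha J/m=M+\alpha K$.

A move replaces $u$ by $u+\sigma$, with $\sigma=-\mathbf e_i$ in Step~3 and $\sigma=\mathbf e_i$ in Step~4. In both cases $\langle\sigma,Mu\rangle<-\frac12$. Hence
\begin{equation}\label{eq:move}
E(u+\sigma)-E(u)=2\langle\sigma,Mu\rangle+2\alpha\langle\sigma,Ku\rangle+1-\frac\alpha m\le2\alpha\langle\sigma,Ku\rangle .
\end{equation}

We prove by induction that every state reached satisfies
\begin{equation}\label{eq:inv}
|\bar u_t|\le1,\qquad\|u_t\|^2\le5m/4 .
\end{equation}
For $t=0$ this follows from \eqref{eq:start}. Suppose that it holds before time $t$. A move has length one, so $u_0,\dots,u_t$ all have norm at most $2\sqrt m$.

Fix one of Steps~3 and~4, and consider those of the first $t$ moves that belong to it. They are consecutive and have the same sign. Their sum $V$ satisfies $\|V\|\le4\sqrt m$, so their number is $\|V\|_1\le4m$. Split them into at most $256g$ consecutive groups, each containing at most
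\[
\ell=\lceil m/(64g)\rceil\le m/(32g)
\]
moves.

Consider a group with initial state $u'$ and sum $v$. Let $\sigma$ be one of its moves, and let $v'$ be the sum of the earlier moves in the group. The vectors $\sigma$, $v'$ and $v-v'$ are either all nonnegative or all nonpositive. Since $J$ and $A$ are nonnegative,
\[
\langle\sigma,Kv'\rangle\le\langle\sigma,Av'\rangle\le\langle\sigma,Av\rangle .
\]
Summing over the moves of the group gives
\begin{align*}
\sum_\sigma\langle\sigma,K(u'+v')\rangle
&\le\langle v,Ku'\rangle+\langle v,Kv\rangle+\frac{\|v\|_1^2}{m}\\
&\le2\lambda\sqrt m\,\|v\|+\lambda\|v\|^2+\frac{\ell}{m}\|v\|_1 .
\end{align*}
The group sums $v$ also have a common sign. Using this and the Cauchy--Schwarz inequality, we get
\[
\sum\|v\|_1\le4m,\qquad\sum\|v\|^2\le\|V\|^2\le16m,\qquad\sum\|v\|\le64\sqrt{gm}.
\]
The total of $\langle\sigma,Ku\rangle$ over the chosen step is therefore at most
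\[
128\lambda\sqrt g\,m+16\lambda m+4\ell\le(0.0144+0.125)\frac mg\le\frac{3m}{16g}.
\]

Apply this to both steps and use \eqref{eq:move} and \eqref{eq:start}. We obtain
\[
\|u_t^\perp\|^2+\frac mg\,\bar u_t^2=E(u_t)\le E(u_0)+\frac{3m}{4g}\le\|u_0^\perp\|^2+\frac mg .
\]
Since $\|u_t^\perp\|\ge\|u_0^\perp\|$, this gives $|\bar u_t|\le1$. Then
\[
\|u_t\|^2=E(u_t)+\alpha m\bar u_t^2\le\frac m4+\frac mg+\alpha m=\frac{5m}4,
\]
which completes the induction.

Each move of Step~3 lowers $\bar u$ by $1/m$, and each move of Step~4 raises it by $1/m$. By \eqref{eq:start} and \eqref{eq:inv}, the two steps make at most $3m/2$ and $2m$ moves, respectively.

After Step~3, all coordinates of $Mu$ are at most $\frac12$. A move of Step~4 adds one to a coordinate that was below $-\frac12$ and does not increase any other coordinate. So the upper bound persists, and $\|Mu\|_\infty\le\frac12$ at the end. Finally, \eqref{eq:inv} gives
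\[
|\langle\one,Mu\rangle|=\Bigl|\frac mg\,\bar u-\alpha\langle\one,Ku\rangle\Bigr|\le\frac mg+2\lambda m\le w .\qedhere
\]
\end{proof}

We now count the reconstruction points and state the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $m_0$ such that the following holds for all $m\ge m_0$ and $n\ge1$, with $g$ given by \eqref{eq:g}. Algorithm~\ref{alg} defines a quantizer of $\Omega_m$, not necessarily normalized, with distance at most $1/(2n)$ and at most
\begin{equation}\label{eq:count}
\frac{5m}{g}\cdot\frac{(n+3m)^{m-1}}{(m-1)!}
\end{equation}
reconstruction points. The resulting scheme has
\[
\rho\le\frac{5m}g=O\Bigl(\frac{m\log\log m}{\log m}\Bigr).
\]
That is, for fixed $m\ge m_0$ and $R\to\infty$,
\[
d(R)\le(1+o(1))\,2^{-\frac R{m-1}}\,\frac{\frac12\sqrt[m-1]{5m/g}}{\sqrt[m-1]{(m-1)!}}\,.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{pr:round}, with $x=np$, gives the distance bound and shows that $z\in Z_n$.

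The parallelepipeds $Mz+M[-\frac12,\frac12)^m$, for $z\in Z_n$, are disjoint, and each has $m$-dimensional volume $\det M$. The absolute row sums of $M$ are at most two, and
\[
\|M^{\mathsf T}\one\|_1=\|\one/g-\alpha K^{\mathsf T}\one\|_1\le m/g+\lambda m\le w .
\]
All these parallelepipeds therefore lie in the region
\[
\Bigl\{x\in\mathbb R^m:\ x_i\ge-\tfrac32\ \text{for all }i,\quad\Bigl|\sum_ix_i-n\Bigr|\le\tfrac32w\Bigr\}.
\]
Its section by $\sum_ix_i=t$ is a simplex of volume $(t+3m/2)^{m-1}/(m-1)!$. Integrating over $t$ and using $w\le m$, we find
\[
|Z_n|\le\frac{3w}{\det M}\cdot\frac{(n+3m)^{m-1}}{(m-1)!}.
\]
Since $3.003\,e^{1/e}<5$, Proposition~\ref{pr:matrix} gives \eqref{eq:count}. The remaining statements follow from \eqref{eq:convert} and \eqref{eq:g}.
\end{proof}

\subsubsection{Distance from optimality}

Taking $n=\lceil1/(2\varepsilon)\rceil$ in \eqref{eq:count}, and using the volume bound, we get for fixed $m\ge m_0$ and $\varepsilon\to0$
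\[
\log_2\frac1{\nu_m}\ \le\ \mathcal H_\varepsilon(\Omega_m)-\log_2\frac{(2\varepsilon)^{-(m-1)}}{(m-1)!}\ \le\ \log_2\frac{5m}g+o(1).
\]
As functions of $m$, the two bounds are
\[
\tfrac12\log_2m+O(1)\qquad\text{and}\qquad\log_2m-\log_2\log m+\log_2\log\log m+O(1).
\]
We do not know the true order of the optimal coefficient.

\subsubsection{Complexity}

Algorithm~\ref{alg} can be run in $O(m\log^6m)$ arithmetic operations, comparisons and roundings on real numbers. The vector $Ay$ depends only on the sums of $y$ over the fibers of $\pi$. Step~1 thus reduces to a linear system of order at most $N$, which costs $O(N^3)=O(m)$. Step~2 costs $O(m)$ by~\cite{MCSQ}.

For Steps~3 and~4, write the residual as $(x_i-z_i)+\alpha(Az)_i$. The second term is constant on each fiber. A move changes it on at most $D$ fibers, because each column of $W$ has at most $D$ nonzero entries. Keep the numbers $x_i-z_i$ in one heap per fiber, together with a list of the fibers that contain an eligible index. Each move then costs $O(D+\log m)=O(\log^6m)$.

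This estimate does not include computing the position of $z$ in $Z_n$, for which we give no fast procedure.

\section{COMPARISON WITH OTHER TECHNIQUES}

The table lists upper bounds on the coefficient \eqref{eq:rho}. All schemes are subject to the lower bound \eqref{eq:volume}.

\begin{center}
\begin{tabular}{lll}
\hline
Scheme & Coefficient & Normalized\\
\hline
Type lattice~\cite{Reznik} & $(2-2/m)^{m-1}$ & yes\\
General coverings~\cite{Rogers,OAI1} & $O(m^{3/2}\log m)$ & yes\\
Coordinatewise rounding & $m-1$ & no\\
Dual lattice (Theorem~\ref{th:dual}) & $\gamma_m\sim m/e$ & yes\\
Chip-firing, large $m$ (Theorem~\ref{th:main}) & $O(m\log\log m/\log m)$ & no\\
\hline
\end{tabular}
\end{center}

At high rate and equal distance, the dual lattice saves $m-1-\log_2m$ bits over the type lattice. The chip-firing scheme saves at least
\[
\log_2\frac{g}{5e}=\log_2\log m-\log_2\log\log m-O(1)
\]
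further bits over every nearest-point lattice scheme. This comparison is on equal terms, because the converse in Theorem~\ref{th:dual} also allows unnormalized reconstruction. With our constants, the further saving is positive only for extremely large alphabets, so the dual lattice remains the practical choice.

The new reconstruction points are also closer to normalized than the distance bound alone would guarantee. With $\varepsilon=1/(2n)$, Proposition~\ref{pr:round} gives $|\sum_iq_i-1|\le2.002\,m\varepsilon/g$. For coordinatewise rounding this deviation can be of order $m\varepsilon$.

\section{CONCLUSIONS}

Under the maximum norm, the dual lattice is the unique high-rate optimum among nearest-point lattice quantizers of the simplex, with coefficient $m(1-1/m)^{m-1}$. For large alphabets and unnormalized reconstruction, chip-firing lowers the coefficient to $O(m\log\log m/\log m)$. Two questions remain open: the optimal order between this bound and $\sqrt m$, and whether a normalized scheme can have coefficient $o(m)$.

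\begin{thebibliography}{99}

\bibitem{Reznik} Y.~A. Reznik, ``Quantization of discrete probability distributions,'' arXiv:1008.3597, 2010.

\bibitem{MCSQ} R.~G. McKilliam, I.~V.~L. Clarkson, W.~D. Smith, and B.~G. Quinn, ``A linear-time nearest point algorithm for the lattice $A_n^*$,'' in \emph{Proc. ISITA}, 2008.

\bibitem{Reznik26} Y.~A. Reznik, ``A faster closest-point algorithm for the $A_n^*$ lattices,'' arXiv:2607.10479, 2026.

\bibitem{BG} G.~B\"ocherer and B.~C. Geiger, ``Optimal quantization for distribution synthesis,'' arXiv:1307.6843.

\bibitem{ATP} A.~Adler, J.~Tang, and Y.~Polyanskiy, ``Efficient representation of large-alphabet probability distributions,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, no.~4, 2022.

\bibitem{LGF} H.~Luo, R.~Gabrys, and F.~Farnoud, ``Quantization and codebook stability of Euclidean and KL lattice quantizers,'' arXiv:2611.33811, 2026.

\bibitem{Rogers} C.~A. Rogers, ``A note on coverings,'' \emph{Mathematika}, vol.~4, pp.~1--6, 1957.

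\bibitem{OAI1} OpenAI, ``A single-lattice covering bound of order $n\log n$,'' preprint, github.com/openai/math, 2026.

\bibitem{OAI2} OpenAI, ``Translative covering densities of order $n\log n$,'' preprint, github.com/openai/math, 2026.

\bibitem{LiLiu} H.~Li and X.~Liu, ``Nearly sharp bounds for lattice coverings by convex bodies,'' arXiv:2607.28429, 2026.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol.~14, no.~2, pp.~3--86, 1959.

\bibitem{Langi} Z.~L\'angi, ``An isoperimetric problem for three-dimensional parallelohedra,'' arXiv:2102.11621, 2021.

\bibitem{SPLAG} J.~H. Conway and N.~J.~A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd ed., Springer, 1999.

\bibitem{EK} H.~Edelsbrunner and M.~Kerber, ``Covering and packing with spheres by diagonal distortion in $\mathbb R^n$,'' in \emph{Rainbow of Computer Science}, Springer, 2011.

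\bibitem{GK} J.~Guzm\'an and C.~Klivans, ``Chip-firing and energy minimization on M-matrices,'' arXiv:1403.1635, 2014.

\bibitem{AGHP} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta, ``Simple constructions of almost $k$-wise independent random variables,'' \emph{Random Structures Algorithms}, vol.~3, pp.~289--304, 1992.

\bibitem{Erdos} P.~Erd\H os, ``Graph theory and probability,'' \emph{Canad. J. Math.}, vol.~11, pp.~34--38, 1959.

\end{thebibliography}

\end{document}
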